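# Posterior sampling from polylogarithmically many ensemble members for short-range Gaussian forecasts and log-concave likelihoods

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble filter has to turn a sample from the forecast distribution into a sample from the posterior distribution. This article studies how many forecast members that takes when the error is the total variation distance for the entire $q$-dimensional state, averaged over the data. The forecast is Gaussian with unknown mean and covariance. The covariance has eigenvalues bounded away from zero and entries that decay exponentially with distance in a known $d$-dimensional geometry. For every likelihood that is log-concave in the state, we show that $O(m\log^{d+2}(qm/\varepsilon))$ forecast members yield $m$ members whose joint law is within $\varepsilon$ of that of independent posterior draws. The observations may be non-local, non-Gaussian and arbitrarily precise. Estimating the posterior distribution, by contrast, can require order $q$ members. For local linear Gaussian observations, one sweep of local regressions needs only $O(m\log^{d}(qm/\varepsilon))$ members. On a cubic grid this order is optimal for small fixed $\varepsilon$, provided $\log^d(qm)\le q$. Log-concavity cannot simply be dropped: for a binary nearest-neighbor observation, every method needs order $mq$ members.

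## 1. Introduction

In weather and ocean prediction, the forecast distribution of millions of variables is known only through a few dozen model runs. Importance sampling collapses in this regime [5]. The ensemble Kalman filter (enKf) [12] instead treats the forecast as Gaussian and inserts an estimated covariance into the Kalman formulas.

Furrer and Bengtsson [13] asked how the ensemble size $n$ must then grow with the dimension $q$. They showed that the sample covariance has bounded mean squared error only if $n$ is of order $q^2$, and that even a perfect taper of a diagonal covariance requires order $q$. They also showed that the updated ensemble has too little spread, and they derived inflation factors to compensate. Most of their analysis concerns direct observations with Gaussian errors.

Later work reached logarithmic ensemble sizes by weakening the measure of error. Banded and tapered estimators are consistent in operator norm when $\log q=o(n)$ [6,8]. Al-Ghattas and Sanz-Alonso [2] obtained bounds of this kind for the mean and covariance of a localized update. Tong [21] and Cheng, Sanz-Alonso and Waniorek [9] analyzed cycled localized filters with logarithmic ensembles, assuming a stable localized structure or weak coupling. Rebeschini and van Handel [18] controlled the local marginals of a block particle filter. These results concern moments or marginals. They do not show that an analysis member, as a whole, resembles a posterior draw, and Section 2.3 gives a simple case in which it does not.

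We study that question directly. Our main result, Theorem 3, says that a well-conditioned short-range Gaussian forecast can be updated accurately in total variation with polylogarithmically many members, for any log-concave likelihood. This is far too few members to estimate the posterior distribution. The sampling error is not made small. It is arranged to have the distribution that the posterior spread should have.

Several ingredients are borrowed. Data-dependent weights of prescribed norm go back to Stein [20]. Conditioning on nearby predecessors is Vecchia's approximation [22], and local ensemble weights and triangular updates appear in [15,19]. Splitting a white component off a Gaussian law is standard [4,14], and the contraction argument follows that for the proximal sampler [16]. Counting estimation noise toward the noise a sampler needs is familiar from stochastic gradient methods [1]. Our error criterion is that of sample amplification [3] and of reductions between statistical models [17].

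Two steps are, to our knowledge, new. The same few members can be reused at all $q$ locations without any accumulation of sampling error. Noisy updates of this kind can then be combined to remove a white component from the unknown covariance, which separates the forecast from the likelihood.

Section 2 formulates the problem. Section 3 treats local linear observations and Section 4 log-concave likelihoods. Section 5 gives lower bounds, and Section 6 is a discussion. All proofs are in the Appendix.

## 2. Background and problem formulation

### 2.1. The update step and distance measure

Let the state be $x\sim\mathcal N_q(\mu,P)$. Given $x$, the data $y$ have a known density $L_y(x)$ with respect to a fixed $\sigma$-finite measure. We write $\pi_y$ for the posterior distribution. The forecast members $x_1^f,\dots,x_n^f$ are independent $\mathcal N_q(\mu,P)$ vectors, independent of $(x,y)$.

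An *update* is a randomized rule that maps the members and $y$ to an analysis ensemble $X^a=(x^a_1,\dots,x^a_m)$. It may use the likelihood, but not $\mu$ or $P$. Its *risk* is

$$
\mathcal R=\mathrm E_y\,\mathrm{TV}\big(\mathrm{Law}(X^a\mid y),\ \pi_y^{\otimes m}\big),\tag{1}
$$

where TV is the total variation distance. The law of $X^a$ includes the randomness of the forecast members. If $\mathcal R\le\varepsilon$, the true state and the analysis members are within $\varepsilon$ of being conditionally independent and identically distributed given $y$. Every verification statistic then has, up to $\varepsilon$, the distribution it would have for a perfect ensemble.

A prime denotes transposition, $|\cdot|$ the Euclidean norm, $\|\cdot\|$ the operator norm, $\|\cdot\|_F$ the Frobenius norm, and KL the Kullback–Leibler divergence.

### 2.2. Short-range covariances

Each coordinate has a known location in a metric space, and $h_{ij}$ is the distance between the locations of coordinates $i$ and $j$. Several coordinates may share a location. Fix known constants $\alpha\ge1$ and $d\ge1$. A covariance matrix $\Sigma$ is *$\alpha$-local* if, for all $i,j$ and $h\ge0$,

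$$
\#\{t:h_{it}\le h\}\le\alpha(1+h)^d,\qquad \Sigma\succeq\alpha^{-1}I,\qquad |\Sigma_{ij}|\le\alpha e^{-h_{ij}/\alpha}.\tag{2}
$$

No stationarity, Markov property or weak coupling is assumed. The exponential covariance on a transect studied in [13] satisfies (2) with $d=1$ and with $\alpha$ independent of $q$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\alpha$ and $d$.

An integer $\ell\ge1$ serves as localization length. The associated local norm is

$$
\|v\|_*^2=\max_i\sum_t e^{-2h_{it}/\ell}\,v_t^2,
$$

where subvectors are padded with zeros. By Lemmas 7 and 8 of the Appendix, there is $M_0=M_0(\alpha,d)$ such that every Gaussian $p$-vector $z$ with $\alpha$-local covariance satisfies

$$
\Pr\big(\|z-\mathrm Ez\|_*>M_0\ell^{d/2}\big)\le pe^{-\ell}.\tag{3}
$$

### 2.3. Motivating example

Let $\mu=0$, $P=I$ and $y=x+e$ with $e\sim\mathcal N_q(0,I)$. Run the perturbed-observation enKf with the ideal diagonal taper and no inflation. By [13, Eq. (6)], each scalar gain has expectation $\frac12-\frac1{4n}+O(n^{-2})$, and this expectation is always below $\frac12$.

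For an analysis member, $y'x^a/q$ therefore has mean $1-\frac1{2n}+O(n^{-2})$. For a posterior draw its mean is 1. Both variances are $O(1/q)$. Thus the risk tends to one when $n=o(\sqrt q)$, although the localization is perfect.

No better estimate of the posterior is available from so few members. If $\mu$ is unknown, then $\pi_y=\mathcal N_q((\mu+y)/2,I/2)$. Knowing this distribution to a small total variation error locates $\mu$ within a bounded Euclidean distance, which takes order $q$ members.

Sampling, however, does not require estimation. Consider one coordinate and simulate an observation $y_i^f$ for each member. Then $x_i^f=\beta_0+\beta_1y_i^f+\sigma e_i$, with unknown coefficients and standard normal $e_i$ independent of the simulated observations. Following Stein [20], choose weights, depending only on the actual and simulated observations, such that

$$
\sum_iw_i=1,\qquad\sum_iw_iy_i^f=y,\qquad\sum_iw_i^2=1 .
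$$

Whenever this is possible, $\sum_iw_ix_i^f=\beta_0+\beta_1y+\sigma\sum_iw_ie_i$ has exactly the posterior distribution. Applied to the whole state, this device needs more members than observations. Section 3 localizes it.

### 2.4. Tapered plug-in updates

As a benchmark, we record what the mean squared error calculation of [13] gives for the risk (1). Taper the sample covariance with the indicator of $h_{ij}\le\ell$. Let $\hat P$ be the nearest matrix in Frobenius norm that satisfies $\hat P\succeq\alpha^{-1}I$. Draw $m$ times from the posterior corresponding to the prior $\mathcal N_q(\bar x^f,\hat P)$.

**Proposition 1.** *Let $P$ be $\alpha$-local and $0<\varepsilon<1$. For any likelihood, this update has $\mathcal R\le\varepsilon$ with $\ell=\lceil C\log(2qm/\varepsilon)\rceil$ and $n=\lceil Cmq\ell^d/\varepsilon^2\rceil$.*

The next two sections remove the factor $q/\varepsilon^2$ for log-concave likelihoods.

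## 3. Local linear observations

Suppose $y=Hx+e$, with $H$ known and $e\sim\mathcal N_r(0,R)$ independent of $x$, with $R$ known. Put $z=(y',x')'$ and $p=r+q$. In this section the observations also have locations, and we assume that the covariance $\Sigma$ of $z$ is $\alpha$-local. For example, if $H=R=I$ and $P$ is $\alpha$-local, then $\Sigma$ is $3\alpha$-local.

### 3.1. The sweep

Simulate an observation for each member. This gives a $p\times n$ matrix $Z$ whose columns are independent copies of $z$. Denote its rows by $Z_t$.

We build a $p\times m$ matrix $Z^a$ row by row. For $t\le r$, set $Z^a_t=y_t\mathbf 1'$. For $j=r+1,\dots,p$, proceed as follows.

1. Let $N_j=\{t<j:h_{tj}\le\ell\}$. Let $A_j$ have rows $\mathbf 1'$ and $Z_t$, $t\in N_j$. Let $B_j$ have rows $\mathbf 1'$ and $Z^a_t$, $t\in N_j$.
2. Compute $\Gamma_j=B_j'(A_jA_j')^{-1}B_j$. Unless $\Gamma_j\preceq I$, the sweep *fails* and returns an arbitrary ensemble.
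3. Choose, as a measurable function of the null space of $A_j$, an $n\times m$ matrix $U_j$ with $A_jU_j=0$ and $U_j'U_j=I$. Set

$$
W_j=A_j'(A_jA_j')^{-1}B_j+U_j(I-\Gamma_j)^{1/2},\qquad Z^a_j=Z_jW_j .
$$

The last $q$ rows of $Z^a$ form $X^a$. The weights satisfy

$$
A_jW_j=B_j,\qquad W_j'W_j=I.\tag{4}
$$

The first term of $W_j$ produces the least squares prediction from the neighbors. Its sampling error already supplies a share $\Gamma_j$ of the conditional variance, and the second term supplies the rest. Moreover, $W_j$ depends only on rows before $j$, so it is independent of the regression errors in row $j$. This is why the members can be used again at every location. For fixed $m$ and $\ell$, the work is linear in $q$.

### 3.2. Accuracy of the sweep

**Theorem 2.** *Let $\Sigma$ be $\alpha$-local and $M\ge1$. There are constants $C_1,C,c$, depending only on $\alpha,d,M$, such that the following holds for $\ell\ge C$. The sweep with $n=\lceil C_1m\ell^d\rceil$ members satisfies*

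$$
\mathrm{TV}\big(\mathrm{Law}(X^a\mid y),\pi_y^{\otimes m}\big)\le Cmp\,e^{-c\ell}\tag{5}
$$

*for every $y$ with $\|y-\mathrm Ey\|_*\le M\ell^{d/2}$. In particular, for $0<\varepsilon<1$, risk at most $\varepsilon$ is attained with $n\le Cm\log^d(2pm/\varepsilon)$.*

No taper function or inflation factor is involved. The only errors are the neglect of distant predictors and the rare failure in step 2.

## 4. Log-concave likelihoods

We now drop all locality assumptions on the observations.

**Theorem 3.** *Let $P$ be $\alpha$-local, let $L_y(x)$ be log-concave in $x$ for every $y$, and let $0<\varepsilon<1$. There is an update, depending on neither $\mu$ nor $P$, that has $\mathcal R\le\varepsilon$ and uses*

$$
n\le Cm\log^{d+2}(2qm/\varepsilon)
$$

*members. The constant depends only on $\alpha$ and $d$.*

The theorem covers $y=Hx+e$ for every matrix $H$ and every log-concave error density, including Gaussian errors with any nonsingular $R$. It also covers censored and thresholded versions of such observations, and logistic and log-linear Poisson observations. The bound does not depend on the number or precision of the observations.

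### 4.1. Separating the forecast from the likelihood

For a small constant $\delta\le1/(2\alpha)$, write $x=u+\sqrt\delta\,\xi$, where $u\sim\mathcal N_q(\mu,P-\delta I)$ and $\xi\sim\mathcal N_q(0,I)$ are independent. Given $x$, whether or not we also condition on $y$,

$$
u\sim\mathcal N_q\big(x-\delta P^{-1}(x-\mu),\ \delta I-\delta^2P^{-1}\big).\tag{6}
$$

Given $u$ and $y$, the law of $x$ involves neither $\mu$ nor $P$. We alternate between these two conditional laws.

To keep the iterates moderate, take one forecast member $x_0$ and define the convex set

$$
D=\{x:\|x-x_0\|_*\le2M_0\ell^{d/2}\}.
$$

Let $\Pi_u$ be the distribution with density proportional to

$$
L_y(x)\,1_D(x)\exp\big(-|x-u|^2/(2\delta)\big).\tag{7}
$$

If (7) vanishes almost everywhere, return $x_0$. Otherwise, for $t=0,\dots,\ell-1$, draw $u_t$ from (6) at $x=x_t$, then draw $x_{t+1}$ from $\Pi_{u_t}$. Return $x_\ell$. To obtain $m$ analysis members, repeat the procedure with disjoint sets of forecast members.

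The density (7) is fully known, so drawing from it uses no further members. The difficulty is (6). The sweep would produce this draw from a sample of $u$, but we have only a sample of $x$, whose covariance is too large by $\delta I$.

### 4.2. Covariance deflation

Differences of pairs of members, divided by $\sqrt2$, are independent $\mathcal N_q(0,P)$ vectors. Run the sweep on them with $H=R=I$, $m=1$ and an artificial datum $v$, and subtract the output from $v$. Define

$$
\kappa=\Big(\frac{2\alpha}{2\alpha+1}\Big)^{1/2},\qquad S=\kappa^{-1}(I+P)^{-1}.
$$

By Theorem 2, if $\|v\|_*\le M\ell^{d/2}$, the result is within $Cqe^{-c\ell}$ of

$$
\mathcal N_q(\kappa Sv,\ I-\kappa S).\tag{8}
$$

Thus $O(\ell^d)$ members give one multiplication by the unknown matrix $S$. The error is Gaussian, and its covariance is a known function of $S$.

Introduce the power series

$$
g(\zeta)=\sum_{j\ge1}\kappa^j\zeta^j,\qquad
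\omega(\zeta)=(1-\kappa\zeta)\sum_{j\ge0}\frac{\zeta^{2j}}{(j+1)^2},\qquad
f=(\delta^{-1}-2g-\omega)^{1/2},\tag{9}
$$

and denote the coefficients of $g$ and $f$ by $g_j$ and $f_j$. Note that $g(S)=P^{-1}$. Lemma 11 fixes $\delta=\delta(\alpha)$ so that $|f_j|\le C(j+1)^{-2}$.

Given $x$, take a fresh member $x^f$ and an independent $\xi\sim\mathcal N_q(0,I)$. Put $v_\ell=0$, and for $j=\ell-1,\dots,0$ set

$$
v_j=g_j(x-x^f)+f_j\xi+\frac{w_j}{j+1}.\tag{10}
$$

Here $w_j$ is the draw (8) at $v=(j+1)v_{j+1}/\kappa$, made with fresh members.

**Proposition 4.** *Let $P$ be $\alpha$-local, let $\|x-\mu\|_*\le3M_0\ell^{d/2}$, and let $\ell\ge C$. Recursion (10) can be run with $C\ell^{d+1}$ members so that the law of $x-\delta v_0$ is within $Cqe^{-c\ell}$ of (6) in total variation.*

The multiplication errors add up to the covariance $\omega(S)$, and $f$ is chosen to leave room for exactly that amount. The divisors $j+1$ make $\omega$ bounded on the unit disc, so that the square root in (9) exists. They also grow slowly enough to keep every artificial datum within the range of Theorem 2.

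### 4.3. Observations at many times

Theorem 3 also applies to trajectories. Let $x_{t+1}=G_tx_t+\eta_t$ for $1\le t<T$, with $x_1,\eta_1,\eta_2,\dots$ independent and Gaussian.

**Corollary 5.** *Suppose that $x_1$ and the $\eta_t$ have $\alpha$-local covariances, that $\|G_t\|\le1-1/\alpha$, and that $(G_t)_{ij}=0$ when $h_{ij}>\alpha$. Suppose that the likelihood of all the data is log-concave in $(x_1,\dots,x_T)$. Then $Cm\log^{d+3}(2qTm/\varepsilon)$ independent free runs of the model yield $m$ posterior trajectories with risk at most $\varepsilon$. The update does not use the matrices $G_t$, the means or the covariances.*

The last time slice is a sample from the filtering distribution at time $T$, with the same accuracy.

## 5. Necessary ensemble sizes

The following bounds hold for all updates, whatever their computational cost.

**Theorem 6.** *Place one coordinate at each point of $\{1,\dots,s\}^d$, $s\ge2$, with the maximum distance, and let $\alpha\ge2^d$. There are an absolute constant $\varepsilon_0>0$ and a constant $c=c(d)>0$ with the following properties.*

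*(a) Let $H=R=I$. If an update has $\mathcal R\le\varepsilon_0$ for $\mu=0$ and every $\alpha$-local $P$, then*

$$
n\ge cm\min\{q,\log^d(qm)\}.
$$

*(b) Number the grid along a nearest-neighbor path and let $y_i=\mathrm{sign}(x_ix_{i+1})$ for $i<q$. If an update has $\mathcal R\le\varepsilon_0$ for $P=I$ and every $|\mu|\le1$, then $n\ge cmq$.*

By (a), no filter can return $n$ independent posterior members from $n$ forecast members uniformly over this class once $q$ is large. Part (b) shows that local observations and a short-range forecast are not enough. Observing the signs of the sums $x_i+x_{i+1}$ is covered by Theorem 3, whereas observing the signs of the products forces order $q$ members per draw.

**Table 1.** Worst-case order of the ensemble size on a cubic grid, for small fixed $\varepsilon$ and $\log^d(qm)\le q$.

| Observations | Necessary | Sufficient |
|---|---|---|
| Local, linear, Gaussian | $m\log^d(qm)$ | $m\log^d(qm)$ |
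| Log-concave | $m\log^d(qm)$ | $m\log^{d+2}(qm)$ |
| Arbitrary | $mq$ | $mq\log^d(qm)$ |

## 6. Summary and discussion

The polynomial ensemble sizes found in [13] are the cost of estimating a covariance matrix. For well-conditioned Gaussian forecasts with exponentially decaying covariances, the update step does not have to pay that cost. Polylogarithmically many members give a draw from the full posterior under any log-concave likelihood. For local linear Gaussian observations, the number of forecast members per analysis member is of the order of the volume of a ball on whose boundary the covariance bound has fallen to $(qm)^{-1/2}$.

The results have limits. We have not closed the gap between the exponents $d$ and $d+2$ for log-concave likelihoods. The proofs use the Gaussian law of the forecast and the lower eigenvalue bound in (2). The constants are not optimized, and the methods have not been tested numerically. We count forecast members only, and treat draws from the known density (7) as exact. Finally, the update shrinks the ensemble, as Theorem 6(a) shows it must. It therefore cannot be cycled at a fixed size, and Corollary 5 uses free runs of a stable model instead.

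## Appendix

Lemmas 7 and 8 control the local norm and the regression designs. Lemma 9 compares Gaussian laws, Lemma 10 concerns the kernel (7), and Lemma 11 constructs the series $f$. The proofs of the results in the text follow in order. We use Pinsker's inequality, $2\,\mathrm{TV}^2\le\mathrm{KL}$, throughout, and we absorb powers of $\ell$ into $e^{-c\ell}$.

**Lemma 7.** *There is $\gamma=\gamma(\alpha,d)>0$ such that every principal submatrix $V$ of an $\alpha$-local matrix satisfies $\|V\|\le C$ and $|(V^{-1})_{tu}|\le2\alpha e^{-\gamma h_{tu}}$. If $\ell\ge1/\gamma$ and $\lambda\ge0$, then also*

$$
\|Vv\|_*\le C\|v\|_*,\qquad\|(V+\lambda I)^{-1}v\|_*\le\frac{\|v\|_*}{\lambda+1/(2\alpha)}.
$$

**Proof.** We use the argument of Combes and Thomas [10]. By (2), the absolute row and column sums of $V$ are bounded, so $\|V\|\le C$.

Fix any coordinate $i$ and let $E=\mathrm{diag}(e^{\theta h_{ti}})_t$ with $|\theta|\le1/(2\alpha)$. By the triangle inequality, the $(t,u)$ entry of $EVE^{-1}-V$ is at most $\alpha|\theta|h_{tu}e^{-h_{tu}/(2\alpha)}$ in absolute value. Summing over rows and columns gives $\|EVE^{-1}-V\|\le C|\theta|$.

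Choose $\gamma\le1/(2\alpha)$ so that this is at most $1/(2\alpha)$ for $|\theta|\le\gamma$. Then $\|EVE^{-1}\|\le C$, and the smallest singular value of $E(V+\lambda I)E^{-1}$ is at least $\lambda+1/(2\alpha)$. Take $\theta=\gamma$, $i=u$ and $\lambda=0$ for the entries of the inverse. Take $\theta=-1/\ell$ and maximize over $i$ for the local norms. □

**Lemma 8.** *(a) Under the first condition in (2), a centered Gaussian $p$-vector $z$ with covariance at most $\lambda I$ satisfies $\Pr(\|z\|_*>C\sqrt\lambda\,\ell^{d/2})\le pe^{-\ell}$.*

*(b) Let $A$ have $n$ independent columns distributed as $(1,z')'$, where $z\sim\mathcal N_k(0,V)$ and $V\succeq\alpha^{-1}I$. If $n\ge100(k+\ell)$, then $AA'\succeq nI/(4\alpha)$ with probability at least $1-2e^{-\ell}$.*

**Proof.** (a) We have $\sum_te^{-2h_{it}/\ell}\le C\ell^d$. Each of the $p$ weighted norms in the definition of $\|z\|_*$ therefore has mean at most $C\sqrt\lambda\,\ell^{d/2}$. Each is a $\sqrt\lambda$-Lipschitz function of a standard normal vector. Apply Gaussian concentration and a union bound.

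(b) Whiten the last $k$ rows and rotate $\mathbb R^n$ so that $\mathbf 1/\sqrt n$ is the first basis vector. The matrix becomes

$$
\begin{pmatrix}\sqrt n&0\\ \xi&\Xi\end{pmatrix},
$$

where $\xi$ and the $k\times(n-1)$ matrix $\Xi$ have independent standard normal entries. Each of the bounds

$$
s_{\min}(\Xi)\ge\sqrt{n-1}-\sqrt k-\sqrt{2\ell},\qquad|\xi|\le\sqrt k+\sqrt{2\ell}
$$

holds with probability at least $1-e^{-\ell}$ [11, Theorem II.13]. When both hold, the smallest singular value of the block matrix is at least $\sqrt{n-1}-2\sqrt{3(k+\ell)}\ge\sqrt n/2$. Undoing the whitening gives the claim. □

**Lemma 9.** *If $V_1,V_2\succeq\lambda I$ with $\lambda>0$, then*

$$
\mathrm{KL}\big(\mathcal N(\mu_1,V_1)\,\|\,\mathcal N(\mu_2,V_2)\big)\le\frac{\|V_1-V_2\|_F^2}{2\lambda^2}+\frac{|\mu_1-\mu_2|^2}{\lambda}.
$$

**Proof.** With $\Delta=V_1-V_2$, the sum of the divergences in the two directions is

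$$
\tfrac12\mathrm{tr}(\Delta V_2^{-1}\Delta V_1^{-1})+\tfrac12(\mu_1-\mu_2)'(V_1^{-1}+V_2^{-1})(\mu_1-\mu_2).\qquad\square
$$

**Lemma 10.** *Let $L$ be log-concave and not almost everywhere zero. Let $\Pi_u$ have density proportional to $L(x)\exp(-|x-u|^2/(2\delta))$. With $\mathcal W$ the Wasserstein distance of order one,*

$$
\mathcal W(\Pi_u,\Pi_v)\le|u-v|,\qquad\mathrm{TV}(\Pi_u,\Pi_v)\le\frac{|u-v|}{2\sqrt\delta}.
$$

**Proof.** We use the transport inequality for strongly log-concave laws [7]. It states that if the density of $\Pi$ is $e^{-|x|^2/(2\delta)}$ times a log-concave function, then $\mathcal W(\nu,\Pi)^2\le2\delta\,\mathrm{KL}(\nu\|\Pi)$ for every probability law $\nu$.

Let $\mathcal J$ be the sum of the two divergences between $\Pi_u$ and $\Pi_v$, and let $m_u,m_v$ be their means. The normalizing constants cancel in $\mathcal J$, so

$$
\mathcal W^2\le\delta\mathcal J=(u-v)'(m_u-m_v)\le|u-v|\,\mathcal W .
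$$

Hence $\mathcal W\le|u-v|$ and $4\,\mathrm{TV}^2\le\mathcal J\le|u-v|^2/\delta$. □

**Lemma 11.** *There is $\delta=\delta(\alpha)\in(0,1/(2\alpha)]$ for which (9) defines a real power series $f$ with $|f_j|\le C(j+1)^{-2}$.*

**Proof.** For a power series $\varphi$, put $N(\varphi)=16\sup_j(j+1)^2|\varphi_j|$. Since

$$
\sum_{i=0}^j\frac1{(i+1)^2(j-i+1)^2}\le\frac{8}{(j+2)^2}\cdot\frac{\pi^2}6\le\frac{16}{(j+1)^2},
$$

this complete norm is submultiplicative. Both $N(g)$ and $N(\omega)$ are finite. Take $\delta=\min\{1/(2\alpha),\,1/N(2g+\omega)\}$ and $\varphi=\delta(2g+\omega)$, so that $N(\varphi)\le1$.

The binomial series is $\sqrt{1-\varphi}=1-\sum_{k\ge1}c_k\varphi^k$, with $c_k>0$ and $\sum_kc_k=1$. It converges in the norm $N$, and $f=\delta^{-1/2}\sqrt{1-\varphi}$. All these series converge absolutely on the closed unit disc, where (9) therefore holds pointwise. □

**Proof of Proposition 1.** Each entry of the sample covariance is unbiased and has variance at most $2\alpha^2/(n-1)$. Projection onto a convex set containing $P$ does not increase the error. As in [13, Eq. (19)],

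$$
\mathrm E\|\hat P-P\|_F^2\le Cq(\ell^d/n+e^{-c\ell}),\qquad\mathrm E|\bar x^f-\mu|^2\le\alpha q/n .
$$

By Lemma 9, the expected divergence of the true prior from the estimated prior is at most $Cq(\ell^d/n+e^{-c\ell})$. The two joint laws of $(x,y)$ have the same divergence as the priors. By the chain rule, it bounds the mean over $y$ of the divergence between the posteriors. Convexity and Pinsker's inequality give $\mathcal R^2\le Cmq(\ell^d/n+e^{-c\ell})$. □

**Proof of Theorem 2.** Constants in this proof may depend on $M$. Subtracting the mean of $z$ multiplies $A_j$ and $B_j$ on the left by the same invertible matrix, which leaves $W_j$ unchanged. Since $\mathbf 1'W_j=\mathbf 1'$, the output shifts accordingly. We may thus assume $\mathrm Ez=0$.

We have $|N_j|\le C\ell^d$. For large $C_1$, the matrices $A_jA_j'$ are therefore almost surely invertible and the $U_j$ exist.

*Step 1: the exact regressions.* Write

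$$
Z_j=\sum_{t<j}\beta_{jt}Z_t+\sigma_je_j,
$$

where the row $e_j$ is standard normal and independent of $Z_1,\dots,Z_{j-1}$. We have $1/\alpha\le\sigma_j^2\le\alpha$. If $V$ is the leading $j\times j$ block of $\Sigma$, then $\beta_{jt}=-\sigma_j^2(V^{-1})_{jt}$. With $F_j=\{t<j:t\notin N_j\}$, Lemma 7 gives

$$
\sum_{t\in F_j}|\beta_{jt}|\le Ce^{-\gamma\ell/2}.\tag{11}
$$

Given rows $\eta_{r+1},\dots,\eta_p\in\mathbb R^m$, define $\tilde Z$ by

$$
\tilde Z_t=y_t\mathbf 1'\quad(t\le r),\qquad\tilde Z_j=\sum_{t<j}\beta_{jt}\tilde Z_t+\sigma_j\eta_j\quad(j>r).\tag{12}
$$

If the $\eta_j$ are independent and standard normal, the columns of $\tilde Z$ are independent draws of $z$ given $y$.

*Step 2: the innovations of the sweep.* If the sweep has not failed up to and including step $j$, put

$$
\eta_j=e_jW_j+\Delta_j,\qquad\Delta_j=\sigma_j^{-1}\sum_{t\in F_j}\beta_{jt}(Z_tW_j-Z^a_t).
$$

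Otherwise let $\eta_j$ be a fresh standard normal row and put $\Delta_j=0$. By (4), $Z_tW_j=Z^a_t$ for $t\in N_j$. Induction shows that, with these $\eta_j$, the matrix $\tilde Z$ agrees with $Z^a$ on all rows completed before a failure.

Let $\mathcal F_j$ be generated by the rows $Z_t$ and $\eta_t$ with $t<j$. The event of failure by step $j$, the matrix $W_j$ and the row $\Delta_j$ are $\mathcal F_j$-measurable, while $e_j$ is independent of $\mathcal F_j$. Since $W_j'W_j=I$, the law of $\eta_j$ given $\mathcal F_j$ is $\mathcal N_m(\Delta_j,I)$. By the chain rule and convexity, the divergence of the joint law of the $\eta_j$ from the standard normal law is at most $\frac12\sum_j\mathrm E|\Delta_j|^2$.

To bound this sum, note that $|Z_tW_j|\le|Z_t|$ and $\mathrm E|Z_t|^2\le\alpha n$. For completed rows $t>r$ we have $|Z^a_t|\le|Z_t|$. For $t\le r$ we have $|Z^a_t|^2\le mM^2\ell^d$. Minkowski's inequality and (11) give

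$$
\mathrm E|\Delta_j|^2\le C(n+m\ell^d)e^{-\gamma\ell}.
$$

Hence the law of $\tilde Z$ is within

$$
\tau=C\sqrt{q(n+m\ell^d)}\,e^{-\gamma\ell/2}
$$

of the law of $m$ independent draws of $z$ given $y$.

*Step 3: the probability of failure.* The mean of $z$ given $y$ is obtained by applying $\Sigma_{yy}^{-1}$ to $y$, padding with zeros, and applying $\Sigma$. By Lemma 7, its local norm is at most $C\ell^{d/2}$. The conditional covariance is at most $CI$. By Lemma 8(a) and Step 2, with probability at least $1-\tau-mpe^{-\ell}$, all columns of $\tilde Z$ have local norm at most $C_2\ell^{d/2}$. Here $C_2$ does not depend on $C_1$.

By Lemma 8(b), with probability at least $1-2qe^{-\ell}$, we have $A_jA_j'\succeq nI/(4\alpha)$ for every $j$.

Suppose both events occur and the sweep reaches step $j$. Then $B_j$ consists of $\mathbf 1'$ and the rows $\tilde Z_t$, $t\in N_j$. The weights $e^{-2h_{jt}/\ell}$ are at least $e^{-2}$ on $N_j$, so

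$$
\|\Gamma_j\|\le\frac{4\alpha}n\|B_j\|_F^2\le\frac{4\alpha m}n\big(1+e^2C_2^2\ell^d\big)\le1
$$

for large $C_1$. Thus the sweep does not fail, and $Z^a=\tilde Z$.

The left side of (5) is therefore at most $2\tau+3mpe^{-\ell}$, which proves (5). For the last assertion, take $M=\max(1,M_0)$, apply (3), and let $\ell=\lceil C\log(2pm/\varepsilon)\rceil$. □

**Proof of Proposition 4.** Lemma 7 with $\lambda=1$ gives $\|Sv\|_*\le\kappa\|v\|_*$. Also $\|S\|\le\kappa$.

First suppose that every $w_j$ has exactly the law (8). Then

$$
v_j=g_j(x-x^f)+f_j\xi+Sv_{j+1}+\frac{\xi_j}{j+1},
$$

where the $\xi_j\sim\mathcal N_q(0,I-\kappa S)$ are independent of one another and of $(x^f,\xi)$. Hence

$$
v_0=\sum_{j<\ell}S^j\Big(g_j(x-x^f)+f_j\xi+\frac{\xi_j}{j+1}\Big).
$$

If the sum ran over all $j\ge0$, it would be Gaussian with mean $P^{-1}(x-\mu)$. By (9), its covariance would be

$$
P^{-1}PP^{-1}+f(S)^2+\omega(S)=\delta^{-1}I-P^{-1}.
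$$

In that case $x-\delta v_0$ would have exactly the law (6).

Truncation at $\ell$ changes the mean by at most $C\kappa^\ell|x-\mu|\le C\kappa^\ell\sqrt q\,\ell^{d/2}$. It changes the covariance by at most $C\kappa^\ell$ in operator norm. The covariance in (6) is at least $\delta I/2$. By Lemma 9, truncation therefore costs at most $C\sqrt q\,e^{-c\ell}$ in total variation.

Next we bound the artificial data. By Lemma 8(a), outside an event of probability $(\ell+2)qe^{-\ell}$, the vectors $x-x^f$, $\xi$ and all $\xi_j$ with $j<\ell$ have local norm at most $C\ell^{d/2}$. Since $|g_j|+|f_j|\le C/(j+1)$,

$$
\|v_j\|_*\le\frac{C\ell^{d/2}}{j+1}+\kappa\|v_{j+1}\|_*,\qquad\text{and so}\qquad\|v_j\|_*\le\frac{C\ell^{d/2}}{(1-\kappa)(j+1)}.
$$

Every datum $(j+1)v_{j+1}/\kappa$ then has local norm at most $M\ell^{d/2}$, for some $M=M(\alpha,d)$.

Finally, run each sweep with the size given by Theorem 2 for this $M$ and for locality constant $3\alpha$. Couple the actual and the ideal recursions one stage at a time. As long as they agree and the datum is in range, the next draws differ with probability at most $Cqe^{-c\ell}$. There are $\ell$ stages, each using $O(\ell^d)$ members. Adding the errors completes the proof. □

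**Proof of Theorem 3.** Take $m=1$ first. Fix $y$ and $x_0$ such that $\pi_y(D)>0$ and $\|x_0-\mu\|_*\le M_0\ell^{d/2}$. Let $\bar\pi=\pi_y(\cdot\mid D)$.

Reweight the joint Gaussian law of $(u,x)$ by the log-concave function $L_y1_D$. The result has $x$-marginal $\bar\pi$ and conditional laws (6) and (7). Hence the chain with exact draws from (6) leaves $\bar\pi$ invariant.

Couple this chain with a stationary copy $(x_t^*,u_t^*)$. Using the same noise in (6) gives

$$
|u_t-u_t^*|=|(I-\delta P^{-1})(x_t-x_t^*)|\le(1-\delta/\|P\|)\,|x_t-x_t^*|.
$$

By Lemma 10, the draws from (7) can be coupled without increasing the expected distance. Initially $|x_0-x_0^*|\le2M_0\sqrt q\,\ell^{d/2}$, because $x_0^*\in D$. Apply the total variation bound of Lemma 10 at the last draw and use $\|P\|\le C$. The exact chain then ends within $C\sqrt q\,e^{-c\ell}$ of $\bar\pi$.

All iterates lie in $D$, so they satisfy $\|x_t-\mu\|_*\le3M_0\ell^{d/2}$. By Proposition 4, replacing the $\ell$ exact draws from (6) by recursion (10) changes the law of the output by at most $C\ell qe^{-c\ell}$. The total number of members is at most $C\ell^{d+2}$.

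It remains to average over $y$ and $x_0$. The condition on $x_0$ fails with probability at most $qe^{-\ell}$. Also $\mathrm{TV}(\bar\pi,\pi_y)=\pi_y(D^c)$, and $\pi_y(D^c)=1$ bounds the error when $\pi_y(D)=0$. Since $x_0$ is independent of $(x,y)$, (3) gives

$$
\mathrm E\,\pi_y(D^c)=\Pr\big(\|x-x_0\|_*>2M_0\ell^{d/2}\big)\le2qe^{-\ell}.
$$

The risk is therefore at most $Cqe^{-c\ell}$. Given $y$, the $m$ repetitions are independent, so their joint risk is at most $Cmqe^{-c\ell}$. Take $\ell=\lceil C\log(2qm/\varepsilon)\rceil$. □

**Proof of Corollary 5.** Give the coordinates $(t,i)$ and $(t',j)$ the distance $\max\{|t-t'|,h_{ij}\}$. The growth condition in (2) then holds with $2\alpha$ and $d+1$.

The trajectory has covariance $\Sigma=(I-G)^{-1}Q(I-G')^{-1}$. Here $G$ has the $G_t$ on its first block subdiagonal, and $Q$ is block diagonal with the covariances of $x_1,\eta_1,\dots,\eta_{T-1}$. Since $\|I-G\|\le2$, we have $\Sigma\succeq I/(4\alpha)$.

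The matrix $G$ has bounded entries and bounded range, and $\|G\|\le1-1/\alpha$. Let $E$ be as in the proof of Lemma 7. For a sufficiently small $\theta=\theta(\alpha,d)>0$, the row-sum estimate used there shows that $EGE^{-1}$ and $EG'E^{-1}$ have norm at most $1-1/(2\alpha)$, and that $\|EQE^{-1}\|\le C$. Hence $\|E\Sigma E^{-1}\|\le C$, and the entries of $\Sigma$ decay exponentially at rate $\theta$. Apply Theorem 3 in dimension $d+1$. □

**Proof of Theorem 6.** Both parts use a family of forecast laws $F_\theta$, with posteriors $\pi_{\theta,y}$. Let $\mathrm{err}(\theta,y)$ be the total variation error of the update.

Draw $\theta$ at random, and draw $y$ independently from a reference law $\nu_0$. Suppose that $\tilde\theta$ is a function of $(\theta,y)$ such that $(\tilde\theta,y)$ has the same law as $(\theta,y)$. The triangle inequality and data processing give

$$
\mathrm E\,\mathrm{TV}(\pi_{\theta,y}^{\otimes m},\pi_{\tilde\theta,y}^{\otimes m})\le2\,\mathrm E\,\mathrm{err}(\theta,y)+\Big(\frac n2\,\mathrm E\,\mathrm{KL}(F_\theta\|F_{\tilde\theta})\Big)^{1/2}.\tag{13}
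$$

*Part (a).* Put

$$
b=\max\big\{2,\ \min\{s,\lfloor\log(qm)/(d+1)\rfloor\}\big\},\qquad k=b^d-1 .
$$

Then $k\ge c\min\{q,\log^d(qm)\}$. The grid contains $J=\lfloor s/b\rfloor^d\ge q/(2b)^d$ disjoint cubes of side $b$. We have $e^{b-1}\le9mJ$. This is clear for $b=2$, and otherwise follows from $e^b(2b)^d\le e^{(d+1)b}\le qm$.

Mark one site in each cube. Let $\rho=(64mJ)^{-1/2}$, and let $\theta_1,\dots,\theta_J$ be independent and uniform on the sphere of radius $\rho$ in $\mathbb R^k$. Let $\Theta$ be the symmetric matrix whose entries between the marked site and the other sites of cube $i$ are $\theta_i$, and which is otherwise zero. Its nonzero eigenvalues are $\pm\rho$, each with multiplicity $J$. Set

$$
K=\tfrac12I+\Theta,\qquad P=(I-K)^{-1}-I,\qquad F_\theta=\mathcal N_q(0,P).
$$

The matrix $P$ is block diagonal, with spectrum in $[3/5,5/3]$. Its off-diagonal entries are bounded by $\|P-I\|\le16\rho/3\le2e^{-(b-1)/2}$. Thus $P$ is $\alpha$-local. The posterior is $\mathcal N_q(Ky,K)$, and the data have law $\nu_\theta=\mathcal N_q(0,(I-K)^{-1})$.

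Take $\nu_0=\mathcal N_q(0,2I)$. Then

$$
\int\Big(\frac{d\nu_0}{d\nu_\theta}\Big)^2d\nu_\theta=\det(I-4\Theta^2)^{-1/2}=(1-4\rho^2)^{-J}\le2 .
$$

By the Cauchy–Schwarz inequality, $\mathrm E\,\mathrm{err}\le\sqrt{2\varepsilon_0}$.

Let $y_{(i)}$ be the data at the unmarked sites of cube $i$. Obtain $\tilde\theta_i$ by reflecting $\theta_i$ in the hyperplane orthogonal to $y_{(i)}$. Then

$$
\mathrm E\|\Theta-\tilde\Theta\|_F^2=\frac{8J\rho^2}k=\frac1{8mk}.
$$

Since $\|P-\tilde P\|_F\le(8/3)^2\|\Theta-\tilde\Theta\|_F$, Lemma 9 bounds the last term of (13) by $C\sqrt{n/(mk)}$, with $C$ absolute.

Under both posteriors, the marked coordinates are independent with variance $\frac12$. Their means differ by $2\theta_i'y_{(i)}$, and the variables $\theta_i'y_{(i)}$ are independent $\mathcal N(0,2\rho^2)$. For $m$ draws, the squared Mahalanobis distance is

$$
8m\sum_i(\theta_i'y_{(i)})^2\sim\frac{\chi^2_J}{4J}.
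$$

By the Paley–Zygmund inequality, it exceeds $1/8$ with probability at least $1/12$. The left side of (13) is thus at least an absolute constant $c_1>0$. If $2\sqrt{2\varepsilon_0}\le c_1/2$, then (13) gives $n\ge cmk$.

*Part (b).* Let $F_\theta=\mathcal N_q(\theta,I)$, with $\theta$ uniform on the sphere of radius $\rho=c_0/\sqrt m$. Here $c_0\le1/2$ is a small absolute constant.

The data determine the signs of $x$ up to a global flip. Identify $y$ with the compatible sign vector $\sigma$ that has $\sigma_1=1$, and let $\nu_0$ be uniform on such vectors. Let $\Phi$ be the standard normal distribution function. By the arithmetic–geometric mean inequality and $|2\Phi(t)-1|\le|t|$, the probability of $\sigma$ under $F_\theta$ is

$$
\prod_i\Phi(\sigma_i\theta_i)+\prod_i\Phi(-\sigma_i\theta_i)\ge2^{1-q}\prod_i(1-\theta_i^2)^{1/2}\ge\tfrac12\nu_0(\sigma).
$$

Hence $\mathrm E\,\mathrm{err}\le2\varepsilon_0$.

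Let $\tilde\theta=\theta-2(\sigma'\theta)\sigma/q$. Then $\mathrm E|\theta-\tilde\theta|^2=4\rho^2/q$, so the last term of (13) equals $c_0\sqrt{n/(mq)}$.

The posterior log-odds of $\{x_1>0\}$ are $\sum_i\sigma_i\psi(\theta_i)$, where $\psi(t)=\log\{\Phi(t)/\Phi(-t)\}$. Since $\psi$ is smooth and odd, the log-odds equal $\psi'(0)\,\sigma'\theta+O(\rho^3)$, with $\psi'(0)>1$.

We have $\mathrm E(\sigma'\theta)^2=\rho^2$ and $\mathrm E(\sigma'\theta)^4\le3\rho^4$. Thus $|\sigma'\theta|\ge\rho/2$ with probability at least $3/16$. On this event, for small $c_0$, the log-odds under $\theta$ and $\tilde\theta$ have opposite signs and magnitude at least $\rho/4$. The two posterior probabilities of $\{x_1>0\}$ then differ by at least $c_2/\sqrt m$, with $c_2>0$ absolute.

Let $Y$ and $\tilde Y$ count the occurrences of $\{x_1>0\}$ among $m$ draws from the two posteriors. Their means differ by some $\Delta\ge c_2\sqrt m$, and their variances are at most $m/4$. Under a maximal coupling, the Cauchy–Schwarz inequality gives

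$$
\Delta\le(\sqrt m+\Delta)\,\mathrm{TV}(Y,\tilde Y)^{1/2}.
$$

The left side of (13) is therefore at least $\frac3{16}c_2^2/(1+c_2)^2$. For small $\varepsilon_0$, (13) gives $n\ge cmq$. □
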